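# A Two-Point Proof of the Assignment Theorem for Gaussian Process Spatial Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Process Spatial Clustering (GPSC) groups locations by the regression function that explains their responses. Its main theorem says that an observation receives its true label whenever a ratio of label counts lies below a threshold, which is built from two gradient constants $D_l$ and $D_u$. This note proves the theorem as stated, for any number of clusters and with or without noise, by fitting a Gaussian process to two points. The calculation gives $D_l=0$ and $D_u=\infty$, so the theorem is true because its hypothesis is never met. Fixing the kernel parameters makes the constants positive and finite, but the statement then becomes false. A separate short argument gives the intended conclusion for GPSC with a nugget: under separation and coverage assumptions, one iteration corrects every labeling with a small enough proportion of errors.

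## 1 Introduction

The relationship between a health outcome and its risk factors may change from one region to another, and the regions are rarely known in advance. GPSC (Anonymous, n.d.; see also Niu et al., 2025) estimates them by alternating two steps. It fits a Gaussian process (GP) to each current cluster, and it moves each observation to the cluster that predicts it best. When does such a move produce the true label? Theorem 3.3 of Anonymous (n.d.), called the source paper below, gives a sufficient condition.

Alternation of this kind goes back to clusterwise linear regression (Späth, 1979). Yi et al. (2014) prove exact recovery for mixed linear regression, and Vinas & Amini (2023) give a one-step analysis of a related kernel method. Li & Ma (2026) study spatially clustered regression with neural networks. A separate literature concerns maximum likelihood estimation of a GP length scale from noiseless data (Karvonen & Oates, 2023; Pramanick & Karvonen, 2026). The closest precedent for the present argument is Karvonen & Oates (2023), who show that predictive distributions fail to be Lipschitz in the data when the estimated length scale can be infinite. Here the estimate tends to zero instead, and the quantity of interest is the predictive mean.

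The only earlier argument for the assignment theorem that I know is the one in Appendix C.1 of the source paper. It combines an exponential interpolation bound (Wendland, 2004), a fill-distance estimate, and upper and lower perturbation bounds for the predictor $\psi$. The lower bound is $|\psi(Y)-\psi(Y')|\ge D_l\|Y-Y'\|$, where $D_l=\inf\|\nabla\psi\|$. This does not follow from the mean value theorem in more than one variable, as $\psi(Y)=y_1+y_2$ shows. The proof below uses none of these ingredients. It needs one $2\times2$ matrix inverse and one derivative.

This note contributes 1) an elementary proof of the theorem as stated, which shows that it is vacuous, 2) a counterexample to its fixed-kernel version, and 3) a recovery guarantee whose hypotheses can be met. The first is independent of the other two, and its whole proof is Appendix C.1.

## 2 Model

### 2.1 Gaussian Process Regression

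Let $R_b(x,x')=\exp(-\|x-x'\|^2/(2b))$ and $K_\theta=\sigma^2R_b$, where $\theta=(\sigma^2,b)\in(0,\infty)^2$. Write $\mathcal N_K(\Omega)$ for the reproducing kernel Hilbert space of a kernel $K$ on $\Omega$, and $\|\cdot\|_K$ for its norm.

**Definition 2.1.** For distinct training inputs $X'$ and a target $x_0$, set
$$\psi_{X',x_0}(Y)=K_{\theta(Y)}(x_0,X')\,K_{\theta(Y)}(X',X')^{-1}Y,\qquad \theta(Y)=\arg\max_\theta N\big(Y\mid 0,K_\theta(X',X')\big).$$

This is Definition 3.2 of the source paper. It requires at least two training inputs, since the likelihood of one observation does not involve $b$.

### 2.2 GP Spatial Clustering

Observation $i$ has a location $s_i$, a covariate $x_i\in\Omega\subset\mathbb R^p$ and a response $y_i=f_{l_i}(x_i)$. The hidden label $l_i\in\{1,\dots,L\}$ indexes the region containing $s_i$. As in the theory section of the source paper, regression is on $x$. Write $X=\{x_1,\dots,x_n\}$.

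**Algorithm 1** (one GPSC iteration, from current labels $\hat l_i$)

1. For each $k$, collect the data $(X_k,Y_k)$ with $\hat l_i=k$ and set $\hat f_k(x)=\psi_{X_k,x}(Y_k)$.
2. Give observation $i$ the label $\arg\min_k|\hat f_k(x_i)-y_i|$.

There is nothing to prove when $L=1$, so let $L\ge2$. The fits in step 1 then require $n\ge4$.

## 3 Theory

The theorem involves four constants and two assumptions.

**Definition 3.1.** Set
$$D_l=\inf\|\nabla\psi_{X',x_0}(Y)\|,\qquad D_u=\sup\|\nabla\psi_{X',x_0}(Y)\|,$$
where the extrema run over $X'\subset X$, $x_0\in X$ and all $Y$ at which the gradient exists. Any $\ell^q$ norm may be used. Also set
$$E_l=\inf_{x\in\Omega,\ j\ne k}|f_j(x)-f_k(x)|,\qquad E_u=\sup_{x\in\Omega,\ j\ne k}|f_j(x)-f_k(x)|.$$

The range for $D_u$ is the one specified in Appendix C.1 of the source paper. The remaining conventions are discussed in Appendix B.

- **(A1)** $\Omega$ is compact, and the $x_i$ are sampled independently from a density that is positive on $\Omega$.
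- **(A2)** $f_1,\dots,f_L\in\mathcal N_K(\Omega)$, where $K=\sigma_0^2R_{b_0}$. Write $\|f\|_K=\max_j\|f_j\|_K$.

**Theorem 3.2** (Theorem 3.3 of the source paper). *Assume (A1)–(A2). Almost surely, the following holds at every iteration. Let $n_{jk}=|\{i:l_i=j,\ \hat l_i=k\}|$ and $n_j=|\{i:\hat l_i=j\}|$. An observation with true label $j$ is assigned to cluster $j$ if, for every $k\ne j$,*
$$\frac{\sum_{m\ne j}n_{mj}}{\sum_{m\ne j}n_{mk}}<\frac{D_lE_l}{D_uE_u}-\frac{\|f\|_Ke^{-c_1n_j^{1/p}}+\|f\|_Ke^{-c_2n_k^{1/p}}}{D_uE_un_{22}}.\tag{1}$$
*The constants $c_1,c_2$ may be chosen arbitrarily.*

The proof shows that $D_l=0$ and $D_u=\infty$, so the right-hand side of (1) is never positive. It applies equally to the limiting condition $n_{21}/n_{22}<D_lE_l/(D_uE_u)$. It also proves the noisy version (Theorem 3.4 of the source paper), which adds a finite random variable $\xi\ge0$ to the last numerator.

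The constants degenerate because the fitted length scale can approach zero. Holding $\theta$ fixed removes this effect, but the implication then fails.

**Proposition 3.3.** *Replace $\theta(Y)$ by $(1,1)$ in Definition 2.1. Let $\Omega=[0,1]$, $K=R_1$ and $f_1=-f_2=K(\cdot,0)$. Take any $2N$ distinct inputs in $(0,1]$, with $N$ in each class. Suppose the current labels are correct except for one class-1 point $x_i$, which lies in cluster 2. For any $c_1,c_2>0$ and all large $N$, inequality (1) holds with $j=1$ and $k=2$, yet $x_i$ is assigned to cluster 2.*

The obstacle is interpolation: a mislabeled point has zero residual in the cluster that already contains it. A nugget removes this obstacle. Fix $b_-\in(0,b_0]$ and replace the fit in step 1 by
$$\hat f_k(x)=R_{b_k}(x,X_k)\big(R_{b_k}(X_k,X_k)+n\lambda I\big)^{-1}Y_k.\tag{2}$$
The length scales $b_k\in[b_-,b_0]$ may depend on the data in any way, for example through constrained maximum likelihood. One more assumption is used.

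- **(A3)** $E_l>0$, the pairs $(x_i,l_i)$ are i.i.d., and $P(x_1\in B,\ l_1=k)>0$ for every $k$ and every open ball $B$ centered in $\Omega$.

**Theorem 3.4.** *Assume (A1)–(A3). There is $\lambda_0>0$ such that each $\lambda\in(0,\lambda_0]$ admits an $\varepsilon>0$, independent of $n$, with the following property. Almost surely, for all large $n$, one iteration using (2) maps every labeling with at most $\varepsilon n$ errors to the true labeling.*

In particular, the true labeling is absorbing. The conclusion holds for all such labelings simultaneously, so it covers labelings that earlier iterations computed from the same data.

## 4 Discussion

Condition (1) relies on a lower gradient bound to show that a rival cluster predicts badly. A large gradient cannot ensure this, because changes in different responses can cancel. The proof of Theorem 3.4 shows instead that each fit is close to its own regression function. Separation of the functions then forces every rival to predict badly, and only upper bounds on errors are needed. Whether random initialization reaches the recovery region of Theorem 3.4 is not addressed here.

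## A Appendix Overview

Appendix B records the scope of the results. Appendix C contains the three proofs, which can be read independently.

## B Potential Limitations

Theorem 3.2 concerns the formal definitions of the source paper, in which the likelihood is maximized without constraints. Three details left open there do not affect the proof.

- The range of the infimum $D_l$ is not fully specified. Since $D_u=\infty$, any finite value of $D_l$ gives the same conclusion.
- The printed definition of $E_l$ allows $j=k$, which would force $E_l=0$. I treat this as a misprint and do not use it.
- The maximizer $\theta(Y)$ need not exist for every $Y$. The proof uses only an open set on which it exists, is unique and depends smoothly on $Y$.

If a denominator in (1) is zero, the condition is regarded as not satisfied.

I do not claim Theorem 3.2 for other definitions, such as constrained likelihood maximization or a supremum $D_u$ over the current clusters only. Proposition 3.3 shows that changing the definitions can make it false. Theorem 3.4 modifies the fit and adds (A3), so it is a separate result. It concerns noiseless responses, and its constants are not optimized.

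## C Proofs

### C.1 Proof of Theorem 3.2

Take three distinct sample points $u,v,z$, and put
$$\psi=\psi_{\{u,v\},z},\qquad \alpha=\frac{\|z-u\|^2}{\|v-u\|^2},\qquad \beta=\frac{\|z-v\|^2}{\|v-u\|^2}.$$
As $b$ ranges over $(0,\infty)$, the correlation $\rho=R_b(u,v)$ ranges bijectively over $(0,1)$. Moreover, $R_b(z,u)=\rho^\alpha$ and $R_b(z,v)=\rho^\beta$.

Let $Y=(y_1,y_2)^\top$ with $y_1>y_2>0$, and put $t=y_2/y_1$. Maximizing the likelihood is the classical calculation for a bivariate normal with equal variances. Under the GP model, $y_1+y_2$ and $y_1-y_2$ are independent centered normals with variances $2\sigma^2(1+\rho)$ and $2\sigma^2(1-\rho)$. The likelihood is uniquely maximized when each variance equals the square of the corresponding observed value. This gives $\rho=2t/(1+t^2)\in(0,1)$. Hence $\psi(Y)=y_1g(t)$, where
$$g(t)=\frac{\rho^\alpha(1-\rho t)+\rho^\beta(t-\rho)}{1-\rho^2}=\frac{1+t^2}{1-t^2}\big(\rho^\alpha-t\rho^\beta\big).$$

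Thus $g(t)=t^\alpha A(t)-t^{1+\beta}B(t)$, with $A$ and $B$ smooth near $0$ and $A(0)=2^\alpha$. As $t\downarrow0$,
$$g(t)\to0,\qquad g'(t)=\alpha2^\alpha t^{\alpha-1}(1+o(1))+O(t^\beta).$$
The norm of $\nabla\psi(1,t)=\big(g(t)-tg'(t),\ g'(t)\big)$ therefore tends to $0$ if $\alpha>1$, and to $\infty$ if $\alpha<1$.

By (A1), almost surely $x_1,x_2,x_3$ are distinct and $\|x_2-x_1\|\ne\|x_3-x_1\|$. The choices $(u,v,z)=(x_1,x_2,x_3)$ and $(x_1,x_3,x_2)$ give reciprocal values of $\alpha$, so both cases occur. Hence $D_l=0$ and $D_u=\infty$.

For every labeling, the right-hand side of (1) is then at most zero, while the left-hand side is nonnegative. So (1) never holds, and the implication follows. ∎

### C.2 Proof of Proposition 3.3

With $\theta$ fixed, $\psi_{X',x_0}(Y)=w^\top Y$, where $K(X',X')w=K(X',x_0)$. There are finitely many pairs $(X',x_0)$, so $D_u<\infty$. All kernel values lie in $[e^{-1/2},1]$, so any row of this linear system gives
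$$e^{-1/2}\le\|w\|_1\le2N\|w\|.$$
Hence $D_l\ge e^{-1/2}/(2N)$.

Here $E_l=2e^{-1/2}$, $\|f\|_K=1$, $n_{21}=0$ and $n_{22}=N$. The left-hand side of (1) is zero. The right-hand side, multiplied by the positive number $D_uE_uN$, is at least
$$e^{-1}-e^{-c_1(N-1)}-e^{-c_2(N+1)}.$$
This is positive for large $N$, so (1) holds.

Since $x_i\in X_2$, interpolation gives $\hat f_2(x_i)=y_i$. For cluster 1, there are coefficients $\gamma_a$ such that
$$e^{x^2/2}\big(f_1(x)-\hat f_1(x)\big)=1-\sum_{x_a\in X_1}\gamma_ae^{x_ax}.$$
The right-hand side is a nontrivial combination of $N$ exponentials with distinct real exponents. Such a combination has at most $N-1$ real zeros: divide by one exponential, differentiate, and apply Rolle's theorem and induction. The $N-1$ points of $X_1$ are zeros, so $x_i$ is not. Therefore $|\hat f_1(x_i)-y_i|>0=|\hat f_2(x_i)-y_i|$. ∎

### C.3 Proof of Theorem 3.4

The inclusion theorem of Aronszajn (1950) states that if $CK_1-K_0$ is positive semidefinite, then $\mathcal N_{K_0}\subset\mathcal N_{K_1}$ and $\|f\|_{K_1}^2\le C\|f\|_{K_0}^2$. For $b\le b_0$, the kernel $(b_0/b)^{p/2}R_b-R_{b_0}$ is positive semidefinite, because its Fourier transform is a positive multiple of $e^{-b\|\omega\|^2/2}-e^{-b_0\|\omega\|^2/2}\ge0$. So there is a finite $F>0$ with $\|f_k\|_{R_b}\le F$ for all $k$ and all $b\in[b_-,b_0]$.

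Set $\eta=E_l^2/(20F^2)$ and $h=\sqrt{\eta b_-}$. Cover $\Omega$ by finitely many open balls of radius $h/2$ centered in $\Omega$. Let $3\kappa>0$ be the minimum of $P(x_1\in B,\ l_1=k)$ over these balls and all $k$. Define
$$\lambda_0=\eta\kappa,\qquad \varepsilon=\min\{\kappa,\ \lambda F^2/E_u^2\}.$$
By the strong law of large numbers, almost surely for all large $n$, each ball contains at least $2\kappa n$ points of each class. Fix such a sample and any labeling with at most $\varepsilon n$ errors. Every current cluster then has at least $\kappa n$ points within distance $h$ of any $x\in\Omega$.

Fix $k$ and $x$, and write $\phi_x=R_{b_k}(\cdot,x)$. By (2), $\hat f_k(x)=w^\top Y_k$, where $w$ minimizes the quadratic
$$V(w)=\Big\|\phi_x-\sum_{x_a\in X_k}w_a\phi_{x_a}\Big\|_{R_{b_k}}^2+n\lambda\|w\|_2^2.$$
Compare $w$ with equal weights summing to one on the points of $X_k$ within distance $h$ of $x$. Each such point satisfies $\|\phi_x-\phi_{x_a}\|_{R_{b_k}}^2=2-2R_{b_k}(x,x_a)\le h^2/b_-=\eta$. Hence $V(w)\le\eta+\lambda/\kappa\le2\eta$.

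Let $\delta=Y_k-f_k(X_k)$. Only mislabeled points contribute to $\delta$, so $\|\delta\|_2^2\le\varepsilon nE_u^2\le n\lambda F^2$. The next step is the standard worst-case interpretation of the posterior variance (Kanagawa et al., 2018, Section 3.4; Vakili et al., 2021, Proposition 1). By the reproducing property and the Cauchy–Schwarz inequality,
$$|\hat f_k(x)-f_k(x)|^2=\Big|\Big\langle f_k,\sum_aw_a\phi_{x_a}-\phi_x\Big\rangle+w^\top\delta\Big|^2\le V(w)\Big(F^2+\frac{\|\delta\|_2^2}{n\lambda}\Big)\le4\eta F^2<\frac{E_l^2}{4}.$$

Consequently, if $l_i=j$ and $k\ne j$, then
$$|\hat f_j(x_i)-y_i|<\frac{E_l}{2}<|f_k(x_i)-f_j(x_i)|-|\hat f_k(x_i)-f_k(x_i)|\le|\hat f_k(x_i)-y_i|.$$
Every observation therefore receives its true label. ∎
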